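# Subsampling Bias Can Be Irreversible: Identifiability of Drifting Models at Finite Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A drifting model is trained until its drifting field vanishes. For the default Laplace kernel, a vanishing population field is known to force the generator distribution to equal the data distribution. Training, however, follows a biased minibatch field. We prove that the guarantee does not survive this bias at any batch size. For every $n\ge2$ and every temperature, we construct two distinct compactly supported distributions on the line whose expected minibatch centroids agree exactly at every query. Such pairs also exist for Analytical Bias Correction (ABC). We then show when the bias loses no information. Three samples suffice for the Laplace kernel on features lying in a hyperplane, and for dot-product logits on arbitrary bounded features, where two samples do not. The positive results hold in every dimension, with or without ABC.

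## 1 Introduction

Drifting models [6] move each generated sample by the difference of two softmax-weighted centroids, one over the data and one over the generator. The method relies on *identifiability*: the field should vanish only when the two distributions agree. Lee and Chun [9] proved this for the Laplace kernel and arbitrary Borel probability measures, with centroids computed over the full distributions.

Zhang et al. [14] showed that centroids computed from $n$ samples have an $O(1/n)$ bias, and their correction, ABC, lowers it to $O(1/n^2)$. These rates do not tell us whether training aims at the right distribution. With equal sample counts, the two biases cancel when the distributions agree. The danger is that the biases might also cancel a real difference between two distributions. This happens at $n=1$, where only the mean is visible [14]. We ask whether it stops once $n$ is large enough.

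We make three contributions.

1. We prove that no finite batch size makes the expected Laplace field identifiable, with or without ABC. The counterexamples are exact and satisfy the boundedness assumptions of [14].
2. We prove that two or three samples give identifiability for several common feature geometries.
3. We show that a fixed pair of bounded distributions can be confused only at isolated temperatures.

### 1.1 Related Work

**Drifting models.** Deng et al. [6] raised the identifiability question. It was answered at the population level for Gaussian kernels (see, e.g., [12]) and for Matérn kernels, including the Laplace kernel [9]. Lai et al. [8] pointed out that the minibatch field is a ratio estimator. Andersson and Molén [1] give finite-sample certificates for the unnormalized numerator within a finite density basis, and Balasubramanian [2] studies finite-particle dynamics. To our knowledge, injectivity of the expected normalized centroid had not been settled for any $n\ge2$.

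**Rescaling equations and moment recovery.** Our construction uses a rescaling equation of the type studied in [4]. Log-periodic fluctuations in such problems can be extremely small [3, 7], and much of our work goes into showing that the relevant one is nonzero. The final step is a reduction to one scalar equation, as in classical bifurcation theory [5]. The gap between two and three samples resembles that between autocorrelation and triple correlation [13].

## 2 Preliminaries

**Minibatch centroids.** Given a query $x\in\mathbb R^D$ and samples $y_1,\dots,y_n$, let $u_i=\log k(x,y_i)$ and $\alpha_i=e^{u_i}/\sum_je^{u_j}$. The default kernel is the Laplace kernel $k(x,y)=\exp(-\|x-y\|_2/\tau)$. Both estimators of [14] have the form $T_n=\sum_i\gamma_iy_i$, where

$$\gamma_i=\alpha_i\quad\text{(standard)},\qquad \gamma_i=\alpha_i\Big(1-\sum_j\alpha_j^2\Big)+\alpha_i^2\quad\text{(ABC)}.$$

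Viewing $\gamma_1$ as a function of the logits, set $g(u)=\gamma_1(u,0,\dots,0)$. With $\alpha=e^u/(e^u+n-1)$, the two estimators have, respectively,

$$g'(u)=\alpha(1-\alpha),\qquad g'(u)=\frac{\alpha(1-\alpha)^2(n-2+3n\alpha)}{n-1}.\tag{1}$$

**The expected field.** Write $\bar T_p(x)=\mathbb E[T_n]$ for i.i.d. samples from $p$. For data $p$ and generator $q$, training follows on average

$$V_n(x)=\bar T_p(x)-\bar T_q(x).$$

We use $n$ references on each side, so that $p=q$ gives $V_n\equiv0$. Under self-masking, this means generating $n+1$ samples.

## 3 The Identifiability Problem

Since the bias tends to zero, one might expect $p\mapsto\bar T_p$ to become injective for large $n$. Our main result shows that it never does.

> **Theorem 3.1 (No batch size is enough).** Fix $n\ge2$, $\tau>0$, and either estimator with the Laplace kernel. There are distinct probability measures $P,Q$ on $\mathbb R$, with the same compact interval as support, such that
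> $$\bar T_P(x)=\bar T_Q(x)\qquad\text{for every }x\in\mathbb R.$$

*Proof sketch.* Put nearly all the mass at the origin. At a distant query $x>0$, a rare sample $y>x$ takes almost all the weight if $y$ is well below $2x$, and almost none if it is well above. This saturation couples each scale to its half. The adjoint of the linearized problem becomes a recurrence in $N(y)-N(y/2)$, whose solutions approach a periodic function of $\log_2y$.

A small pair of atoms ensures that this periodic function is nonconstant. Two far more distant pairs, of strength $t$, then feed the oscillation back into the equation. Invertibility of the linearization is governed by a scalar close to $1-ct^2$, with $c>0$. Its sign change yields an exact solution of the nonlinear problem. Appendix B gives the full proof. ∎

**Corollary 3.2 (Irreversibility).** For either estimator and any finite $n$:

1. No map applied to the function $\bar T_p$ recovers the population centroid for all compactly supported $p$ on $\mathbb R$.
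2. In every $\mathbb R^D$ there are bounded $p\ne q$ with a common support on which $V_n$ vanishes identically but the population field does not.

*Proof.* For $n=1$, take two distributions on a common interval with equal means. Otherwise take $P,Q$ from Theorem 3.1. By [9], their population centroids differ somewhere, which gives the first claim. These centroids are continuous and constant on each side of the support, so they differ on the support. Placing the line in $\mathbb R^D$ gives the second claim. ∎

The expected training update at such a generator is exactly zero, although the population field would move its samples.

## 4 Restoring Identifiability

### 4.1 Recovering Moments

The bias vanishes at a query where all weights are equal [14]. Near such a query, the biased centroid can reveal the moments one degree at a time.

**Lemma 4.1 (Moment recovery).** Suppose that near $x=0$ the logits equal $U(\|x\|^2,\langle x,y\rangle)$ up to a common shift, where $U$ is analytic and $U(0,0)=0$. Suppose $G(t)=g(U(0,t))$ has $G^{(j)}(0)\ne0$ for all $j\ge0$. Then the Taylor series of $\bar T_p$ at $0$ determines $p$ among compactly supported distributions.

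*Proof.* We have $\bar T_p=n\mathbb E[\gamma_1y_1]$, whose value at $0$ is the mean. Consider its term of degree $j\ge1$ in $x$. The only monomial of degree above $j$ in a single sample is $G^{(j)}(0)\,y_1\langle x,y_1\rangle^j/j!$. By independence, all others involve only moments of degree at most $j$. Inductively we recover $\mathbb E\langle x,y\rangle^{j+1}$ for every $j$, and hence $p$. ∎

The nonvanishing condition holds for an arithmetic reason, proved in Appendix C.

**Lemma 4.2 (No coefficient vanishes).** For $n\ge3$ and either estimator, $g^{(j)}(0)\neq0$ for every $j\ge0$.

### 4.2 Formal Guarantees

> **Theorem 4.3 (Constant batch sizes).** Let $p,q$ be compactly supported in $\mathbb R^D$. For either estimator, $V_n\equiv0$ implies $p=q$ in each of these cases:
>
> (i) $n\ge3$ and $k(x,y)=\exp(\langle x,y\rangle/\tau)$;
>
> (ii) $n\ge3$, the kernel is Laplace, and $p,q$ lie in a common hyperplane;
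>
> (iii) $n\ge2$, the kernel is Laplace, and $p,q$ lie on a common sphere of radius $\varrho$, with $\varrho/\tau$ transcendental.
>
> In (i), vanishing on a nonempty open set is enough, and the conclusion fails for $n=2$.

*Proof.* (i) The field is real-analytic, so Lemmas 4.1 and 4.2 apply. For $n=2$,

$$T_2=\tfrac12(y_1+y_2)+\big(g(\langle x,y_1-y_2\rangle/\tau)-\tfrac12\big)(y_1-y_2).$$

Thus any asymmetric distribution with mean zero has the same expected centroid as its reflection.

(ii) Translate the hyperplane to $e^\perp$, with $\|e\|=1$. For $v\in e^\perp$ with $\|v\|<1$, let $x=s(v+\sqrt{1-\|v\|^2}\,e)$. Then $\|x-y\|=s-\langle v,y\rangle+O(1/s)$ uniformly on the supports. Letting $s\to\infty$ reduces the claim to (i).

(iii) Center the sphere at $0$. After rescaling $t$, we have $G(t)=g\big((\varrho/\tau)(1-\sqrt{1-2t})\big)$. For $j\ge1$, $G^{(j)}(0)$ is a polynomial in $\varrho/\tau$ with rational coefficients. Its linear coefficient is nonzero by (1), so it has no transcendental root. Apply Lemma 4.1. ∎

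Case (i) includes the Gaussian kernel on a sphere. Case (ii) includes the outputs of layer normalization.

### 4.3 On the Kernel Temperature

**Proposition 4.4 (Isolated temperatures).** Let $n\ge2$ and let $p\ne q$ be compactly supported in $\mathbb R^D$. For either estimator with the Laplace kernel and any $\tau_0>0$, only finitely many $\tau\ge\tau_0$ make $V_n$ vanish on $\operatorname{supp}p\cup\operatorname{supp}q$.

*Proof.* The field is analytic in $1/\tau\in\mathbb R$, so otherwise it vanishes on the supports for all $\tau$. As $\tau\to\infty$,

$$\bar T_p(x)=\mathbb E_p[y]-n g'(0)\,\tau^{-1}\operatorname{Cov}_p(\|x-y\|,y)+O(\tau^{-2}).$$

Hence $p,q$ have a common mean $\mu$. Each coordinate $\varpi$ of the measure $(y-\mu)(p-q)(dy)$ then has mass zero and satisfies $\iint\|x-y\|\,d\varpi\,d\varpi=0$. Since energy distance separates distributions with finite mean [11], $\varpi=0$. So $p-q$ is concentrated at $\mu$ and has mass zero, a contradiction. ∎

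## 5 Conclusion

Subsampling can erase the difference between two bounded distributions at every batch size, and ABC does not prevent this. With suitable feature geometry or dot-product logits, three samples preserve the distribution even without correction. The order of the bias therefore does not decide whether the expected field identifies the data.

## A Notation Summary

Appendix B works on the line, rescaled so that $\tau=1$. A measure written as an argument of a function means integration in that argument.

| Notation | Description |
|---|---|
| $\nu$ | $1$ for the standard estimator, $2$ for ABC |
| $\theta$ | $1/10$ |
| $[y]$ | $e^{-\nu y}(\delta_y+\delta_{-y}-2\delta_0)$, for $y>0$ |
| $[\varphi]$ | $\int[y]\,\varphi(dy)$ |
| $H$ | functions $\eta$ on $(0,\infty)$ with norm $\operatorname{ess\,sup}(1+x)^{1-\theta}\lvert\eta(x)\rvert$ |
| $W$ | locally Lipschitz $\omega$ with $\omega(0)=0$ and norm $\operatorname{ess\,sup}\lvert\omega'(y)\rvert/\min(y,y^\theta)$ |
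| $H_L,\ W_L$ | the same spaces on $(0,L]$ |
| $N(y)$ | $\int_0^y\eta$, with the same subscript as $\eta$ |
| $\langle\eta,v\rangle$ | $\int_0^\infty\eta(x)e^{2\nu x}v'(x)\,dx$ |

## B Proofs for Section 3 (The Identifiability Problem)

### B.1 The Adjoint Linearization

Let $I(y_1,\dots,y_n)=\langle\eta,T_n(\cdot\,;y_1,\dots,y_n)\rangle$. This is finite because $T_n$ is constant to the right of all samples. Fix an even, finitely supported probability measure $p$ on $[-R,R]$. Constants may depend on $n$ and $R$. Define

$$A_p\eta(y)=nI([y],p,\dots,p),\qquad B_{p,a}\eta(y)=n(n-1)I([y],[a],p,\dots,p).$$

Thus $A_p\eta(y)$ is the derivative of $\langle\eta,\bar T_p\rangle$ in direction $[y]$, and $B_{p,a}$ is the derivative of $A_p$ in direction $[a]$. In this subsection we normalize $\|\eta\|_H\le1$.

**One sample to the right of the query.** Let $z>0$ be the largest sample and let $y_l$ range over the others. Set

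$$z'=\max(0,\max_ly_l),\qquad \sigma=\log\sum_le^{y_l},\qquad\pi_l=e^{y_l-\sigma},\qquad\zeta=z+\sigma-2x.$$

For $z'<x<z$, the softmax weights are $\alpha=1/(1+e^\zeta)$ and $(1-\alpha)\pi_l$. Each $\gamma_l$ is a polynomial in $(\alpha,\pi)$ divisible by $(1-\alpha)^\nu\pi_l$. Therefore $\chi_l(\zeta,\pi)=e^{-\nu\zeta}\partial_\zeta\gamma_l$ is a polynomial divisible by $\alpha\pi_l$.

Its limit as $\zeta\to-\infty$ is $c_l=\pi_l$ for the standard estimator and $c_l=2\pi_l(2+\pi_l)$ for ABC. Both $\chi_l-c_l\mathbf 1_{\zeta<0}$ and the $\zeta$-derivatives of $\chi_l$ are $O(e^{-|\zeta|})$, as are their $\pi$-derivatives. Differentiating $T_n=z-\sum_l\gamma_l(z-y_l)$ gives

$$I=2e^{\nu(z+\sigma)}J+I_<,\qquad J=\sum_l(z-y_l)\int_{z'}^z\eta(x)\chi_l(z+\sigma-2x,\pi)\,dx,\tag{2}$$

where $I_<$ is the part of the integral over $(0,z')$.

**Remainder bounds.** Let $d=1+\max_i|y_i|$, and let $\partial_i$ differentiate in one sample. Almost everywhere:

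- (a) $|I|+|\partial_iI|\le Cd^2e^{\nu(z+z')}$.
- (b) $|I_<|+|\partial_iI_<|\le Cd^2e^{(2\nu-1)z'}$, if all but the two largest samples are at most $R$.
- (c) $|\partial_iI|\le Cd^2e^{\nu(z+z')}e^{y_i-z'}$, if $z'>0$ and $y_i$ is not among the two largest.

Bound (a) follows from (2) and $e^{2\nu x}\le e^{\nu(z+z')}$ on $(0,z')$. For the others, note that $\gamma_i$ and every $\partial_{u_i}\gamma_j$ are divisible by $\alpha_i$, and that $\alpha_i\le e^{y_i+z'-2x}$ on $(0,z')$. Since $\partial_xT_n=-2\sum_{y_i<x}\partial_{u_i}T_n$, this gives (b). It also gives (c) on $(0,z')$, while on $(z',z)$ differentiating (2) produces a factor $\pi_i\le e^{y_i-z'}$. Boundary terms at $x=y_i$ obey the same bounds.

The norm of $W$ requires an extra factor $y$ for $y\le1$. Let $F(y)$ be the part of $I(y,\mu_2,\dots,\mu_n)$ coming from $x<R+2$, where the $\mu_i$ are even measures on $[-d,d]$. Then

$$|F'(y)-F'(-y)|\le Cd\,y\prod_i\|\mu_i\|_{\rm TV}.\tag{3}$$

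Indeed, the averaged jump of $\partial_xT_n$ at $x=y$ is odd and Lipschitz in $y$. The differentiated integrands at $\pm y$ differ by $O(dy)$ for $x>y$ and by $O(d)$ for $x<y$.

The part from $x>R+2$ is smooth in $y\in[-1,1]$, and its second derivative obeys the same bounds as its first. Whenever $y\le1$ below, we split the integral at $R+2$ and use these two facts.

**Large-scale behavior.** Set $\rho_p=2n\,(e^{\nu\sigma}\sum_lc_l)(p,\dots,p)$. For the two estimators this equals

$$2n(n-1)\,\mathbb E_pe^y,\qquad 4n(n-1)\big(3\mathbb E_pe^{2y}+2(n-2)(\mathbb E_pe^y)^2\big).$$

Let $\omega_p(y)$ be the derivative of $\rho_p$ in direction $[y]$. It is smooth, lies in $W$, and equals $\lambda+O(e^{-y})$ with exponentially decaying derivatives. Here $\lambda=2n(n-1)$ or $12n(n-1)$, respectively.

**Lemma B.1 (Operator estimates).**

(i) $A_p:H\to W$ is bounded, and $A_p\eta(y)=\rho_p\,y\,(N(y)-N(y/2))+O(y^\theta)$ for $y\ge1$.

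(ii) As $a\to\infty$, the operator $\tilde B_{p,a}\eta=B_{p,a}\eta-\omega_p\,A_p\eta(a)/\rho_p$ from $H$ to $W$ has norm $O(a^\theta)$.

(iii) For $y,a>R+1$ and $M=\max(y,a)$,
$$B_{p,a}\eta(y)=\lambda|y-a|\Big(N(M)-N\big(\tfrac{y+a}2\big)\Big)+O\Big(M\sup_{[M/4,M]}|\eta|+M^2e^{-\min(y,a)/2}\Big).$$

(iv) Let $L_1<L_2=L\to\infty$ with fixed ratio, $0\le m\le1$, and $p'=p+m([L_1]+[L_2])$. As operators $H_L\to W_L$,
$$A_{p'}=A_p+m(B_{p,L_1}+B_{p,L_2})+O(e^{-cL}).$$

*Proof.* (i) Bounded $y$ is covered by (a) and (3). For large $y$, (a) and (b) show that only the term $2n(e^{\nu\sigma}J)(p,\dots,p)$ with $z=y$ is not exponentially small. Replacing $\chi_l$ by $c_l\mathbf 1_{x>y/2}$ and $y-y_l$ by $y$ costs $O(y^\theta)$. Direct differentiation gives $\partial_zJ=O(z^\theta)$.

(ii) For $y\ge a$, the same differentiation bounds the derivative by $Cy^\theta$, because $e^{\nu\sigma}$ has bounded integral against $|[a]|\otimes p^{\otimes(n-2)}$. Here and below, terms with $\sigma<-z/4$ are exponentially small and may be dropped.

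For $y\le a$, take $z=a$ and put

$$K=J-a\,(N(a)-N(a/2))\sum_lc_l.$$

By (a), (b), and (3), up to an exponentially small error in $W_a$,

$$\tilde B_{p,a}\eta(y)=2n(n-1)(e^{\nu\sigma}K)([y],p,\dots,p)-\frac{2n\,\omega_p(y)}{\rho_p}(e^{\nu\sigma}K)(p,\dots,p).\tag{4}$$

Treat $y_l,z',\sigma,\pi$ as independent variables. The range $x<a/4$ contributes exponentially little, and $|\eta|\le Ca^{\theta-1}$ elsewhere. Hence $K$ and $\partial_\pi K$ are $O(a^\theta(1+\max_l|y_l|))$, while the derivatives in $y_l,z',\sigma$ are $O(a^\theta)$.

At the atom $+y$ of $[y]$, both $e^{\nu(\sigma-y)}$ and $\pi$ have $y$-derivative $O(e^{-y})$. The other atoms carry a factor $O(e^{-y})$. The chain rule now bounds the derivative of (4) by $Ca^\theta$. For $y\le1$, the second derivatives of $K$ are also $O(a^\theta)$, which gives $Ca^\theta y$.

(iii) By (a) and (b), only $J$ at the atoms $+y,+a$ matters. There $\sigma=\min(y,a)$ and $\pi$ is a coordinate vector, up to errors $O(e^{-\min(y,a)})$. Replace $\chi_l$ by $c_l\mathbf1_{\zeta<0}$ in (2).

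(iv) Each omitted term contains $[y]$ and at least two factors $[L_j]$. For $y\ge L_1/2$, the growth in (a) cancels at most two of their three exponential weights. For $y\le L_1/2$, use (c) if both factors $[L_j]$ contribute their positive atom, and integrate it to bound the difference across $[y]$. Otherwise one weight $e^{-\nu L_j}$ remains uncancelled in (a). ∎

### B.2 The Point Mass and Its Profile

A subscript $0$ refers to $p=\delta_0$. By (1) and (2),

$$w(y):=\frac{A_0\eta(y)}{\rho_0y}=\int_0^y\eta(x)\chi(y-2x)\,dx.\tag{5}$$

Here $\chi(t)=\alpha^2$ or $\alpha^3(n-2+3n\alpha)/(4n-2)$, with $\alpha=1/(1+(n-1)e^t)$. In both cases $\chi$ decreases from $1$ to $0$ with exponential tails.

Integration by parts and differentiation give, whenever the derivatives exist,

$$\chi(-y)N^{(j)}(y)=w^{(j)}(y)+2^{1-j}\int_0^yN^{(j)}(x)\,|\chi'(y-2x)|\,dx+E_j(y).\tag{6}$$

We have $E_0=E_1=0$. In general $E_j$ is a combination of lower derivatives of $N$ at $0$ and $y$, with coefficients $O(e^{-y})$.

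The integral operator in (6) multiplies the weight $(1+y)^{\theta-j}$ by a factor tending to $2^{-\theta}<1$. Using Gronwall's inequality on an initial interval and this contraction beyond it, we obtain on every $[0,L]$, with $C_j$ independent of $L$,

$$\sup\frac{|N^{(j)}|}{(1+y)^{\theta-j}}\le C_j\sup\frac{|w^{(j)}+E_j|}{(1+y)^{\theta-j}}.\tag{7}$$

For $j=1$, (6) is a Volterra equation of the second kind. Also, $yw\in W$ exactly when $w(0)=0$ and $w'\in H$. So $A_0:H\to W$ is invertible, as is $A_0:H_L\to W_L$, uniformly in $L$.

Suppose $\eta\in H$ and $A_p\eta=O(y^\theta)$. Lemma B.1(i) gives $N(y)-N(y/2)=O(y^{\theta-1})$. Hence the *profile* $\Phi(y)=\lim_kN(2^ky)$ exists, is continuous, and satisfies

$$\Phi(2y)=\Phi(y),\qquad N(y)=\Phi(y)+O(y^{\theta-1}).\tag{8}$$

When $A_p$ is invertible, write $\eta_p=A_p^{-1}\omega_p$ and let $\Phi_p$ be its profile.

**Lemma B.2 (Constant profile).** If $\Phi_0$ is constant, then $\eta_0(x)=\kappa x^{-2}+O(x^{\theta-3})$, where $\kappa=\lambda/\rho_0$.

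*Proof.* Here $w$ is smooth and equals $\kappa/y$ up to an exponentially small error, with all derivatives. Put $Z=N_0-\Phi_0+\kappa/y$. By (7) and induction, $Z^{(j)}=O(y^{\theta-j})$ for all $j$. Interpolation on $[y,2y]$ therefore shows that $Z=O(y^{-b})$ implies $Z'=O(y^{-b-1+\epsilon})$ for every $\epsilon>0$. Equation (6) with $j=0$ gives

$$Z(y)-Z(y/2)=O\Big(y^{-2}+\sup_{[y/4,y]}|Z'|\Big).$$

Since $Z\to0$, summing over $2y,4y,\dots$ improves $b$ to $\min(2,b+1-\epsilon)$. Starting from $b=1-\theta$, two rounds give $b=2$. Thus $Z'=O(y^{\theta-3})$. ∎

### B.3 Forcing the Profile to Oscillate

The next lemma avoids having to decide whether $\Phi_0$ is constant.

**Lemma B.3 (Nonconstant profile).** There are arbitrarily large $R$ such that, for $p=\delta_0+s[R]$ and all small $s>0$, the profile $\Phi_p$ is nonconstant.

*Proof.* **Step 1. Expand in $s$.** Fix $a$ and let $p=\delta_0+s[a]$. The operator $A_p$ is polynomial in $s$. For small $s$ it is invertible on $H$, and uniformly so on $H_L$ for $L\ge a$. Moreover,

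$$\eta_p=\eta_0+s\dot\eta_a+O(s^2),\qquad A_0\dot\eta_a=\dot\omega_a-B_{0,a}\eta_0.$$

By the formula for $\rho_p$, the derivative $\dot\omega_a$ is $O(e^{-a})$ both in $W$ and uniformly.

Lemma B.1(i) is uniform in $s$, so it applies to each coefficient of the polynomial. This gives $B_{0,a}\eta_0=O(y^\theta)$, so $\dot\eta_a$ has a profile $\dot\Phi_a$. Applying (8) at $y\asymp s^{-2}$ yields

$$\Phi_p=\Phi_0+s\dot\Phi_a+O(s^{2-2\theta}).$$

We are done unless $\Phi_0$ is constant and $\dot\Phi_a$ is constant for all large $a$. Assume this, so that Lemma B.2 applies.

**Step 2. Compute the response to a distant atom.** For $\sqrt a\le y\le2a^{3/2}$, Lemmas B.1(iii) and B.2 give

$$\frac{a\,\tilde B_{0,a}\eta_0(y)}{\rho_0y}=\kappa^2\psi(y/a)+O(a^{\theta-1/2}),\tag{9}$$

where

$$\psi(t)=\frac1t\left(\frac{(t-1)^2}{\max(t,1)(t+1)}-1\right)=\frac{t-3}{t+1}-\frac{(t-1)_+^3}{t^2(t+1)}.$$

For $y\le\sqrt a$, use (4). Up to exponentially small errors,

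$$K=a\sum_l\int_{a/4}^a\eta_0\,(\chi_l-c_l\mathbf1_{x>a/2})\,dx-\sum_ly_l\int_{a/4}^a\eta_0\,\chi_l\,dx.$$

In the first integrals, substitute $\eta_0(x)=4\kappa a^{-2}+O((1+|x-a/2|)a^{\theta-3})$. The second integrals equal $c_l\kappa/a+O((1+y)a^{\theta-2})$. Hence $aK$ equals a function independent of $a$, plus $O((1+y)^2a^{\theta-1})$. The same holds for its first derivatives. So in this range the left side of (9) is a function of $y$ alone, plus $O(a^{\theta-1/2})$.

**Step 3. Subtract two responses.** Define

$$\xi_a=A_0^{-1}(\tilde B_{0,a}\eta_0-\dot\omega_a)=-\dot\eta_a-\frac{\omega_0(a)}{\rho_0}\eta_0,\qquad \xi=a\xi_a-a'\xi_{a'},\qquad a'=\tfrac32a.$$

By assumption, $\xi$ has constant profile. Let $\psi_1(t)=\psi(t)-\psi(2t/3)$. This function is Lipschitz, vanishes at $0$, and is $O(t^{-2})$ at infinity. The unspecified function of $y$ in Step 2 cancels, leaving

$$\frac{A_0\xi(y)}{\rho_0y}=\kappa^2\psi_1(y/a)+O(a^{\theta-1/2}),\qquad0<y\le2a^{3/2}.$$

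Put $\hat N(y)=\kappa^2\sum_{k\ge0}\psi_1(2^{-k}y/a)$. Then $\hat N'=O(1/a)$ and $\hat N(y)-\hat N(y/2)=\kappa^2\psi_1(y/a)$. By (5), $\hat N'$ satisfies the same estimate as $\xi$. Now (7) with $j=0$ shows that, on $[a^{3/2},2a^{3/2}]$,

$$\int_0^y\xi=\kappa^2\Psi(y/a)+O(a^{-1/4}),\qquad\Psi(t)=\sum_{k\in\mathbb Z}\psi_1(2^kt).\tag{10}$$

We have $\Psi(2t)=\Psi(t)$. The third derivative of exactly one summand jumps at $t=1$, and the differentiated series converges locally uniformly. Thus $\Psi$ is nonconstant.

**Step 4. Reach a contradiction.** Lemma B.1(ii) gives $\|\xi\|_H=O(a^{1+\theta})$. For $y\ge a$, (2) and the remainder bounds give

$$|B_{0,a}\eta_0(y)|\le C+Cy\int_0^y|\eta_0(x)|\min(1,e^{2x-y})\,dx\le C'.$$

Therefore $A_0\xi=O(a)$ on $[a',\infty)$. By Lemma B.1(i), $\int_{y/2}^y\xi=O(a^{1+\theta}y^{\theta-1})$ there. Summing dyadically, $\int_0^y\xi$ lies within $O(a^{-1/4})$ of its constant profile for $y\ge a^{3/2}$. This contradicts (10) as $a\to\infty$. ∎

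### B.4 A Sign Change

Fix $p=\delta_0+s[R]$ from Lemma B.3. We take $R$ large and then $s$ small enough for Step 1 of Lemma B.5 below.

Let $b_2$ maximize $\Phi_p$. Since $\Phi_p$ is nonconstant, some $b_1\in(0,b_2)$ has $\Phi_p((b_1+b_2)/2)<\Phi_p(b_2)$. For a large integer $k$, set

$$L_j=2^kb_j,\qquad L=L_2,\qquad m=t/\sqrt L,\qquad p_t=p+m([L_1]+[L_2]).$$

Separate a rank-one part of $A_{p_t}$ by defining

$$\Lambda_t(\eta)=\frac m{\rho_p}\sum_{j=1}^2A_p\eta(L_j),\qquad\tilde A_t\eta=A_{p_t}\eta-\Lambda_t(\eta)\,\omega_p.$$

**Lemma B.4 (Scalar determinant).** Uniformly for bounded $t\ge0$ and large $k$, the operator $\tilde A_t:H_L\to W_L$ is invertible. For some $c_*>0$,

$$\mathcal D(t):=1+\Lambda_t(\tilde A_t^{-1}\omega_p)\longrightarrow1-c_*t^2\qquad(k\to\infty).$$

*Proof.* By Lemma B.1(ii) and (iv),

$$\tilde A_t=A_p+m\sum_i\tilde B_{p,L_i}+O(e^{-cL})=A_p+O(L^{\theta-1/2}).$$

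So $\eta=\tilde A_t^{-1}\omega_p$ exists and equals $\eta_p+O(L^{\theta-1/2})$ in $H_L$. Evaluate $\tilde A_t\eta=\omega_p$ at $L_j$. Evaluation has norm $O(L^{1+\theta})$ on $W_L$, so

$$\mathcal D(t)=1-\frac{m^2}{\rho_p}\sum_{i,j}\tilde B_{p,L_i}\eta_p(L_j)+O(L^{3\theta-1/2}).$$

Since $A_p\eta_p=\omega_p$ is bounded, replacing $\tilde B$ by $B$ changes each summand by $O(1)$. Lemma B.1(iii) and (8) give the limit, with

$$c_*=\frac{2\lambda}{\rho_p}\Big(1-\frac{b_1}{b_2}\Big)\Big(\Phi_p(b_2)-\Phi_p\big(\tfrac{b_1+b_2}2\big)\Big)>0.\qquad∎$$

Choose a compact interval $\mathcal I\subset(0,\infty)$ with $c_*^{-1/2}$ in its interior. For large $k$, $\mathcal D$ has opposite signs at its endpoints.

### B.5 The Linearization Has Index Zero

Let $E=\{R,L_1,L\}$ and $0<r<1$. We use two Banach spaces, with the natural weighted supremum norms.

- $\mathcal X$ consists of signed measures on $(0,L]$ with atoms on $E$ and a density that is $O(y^{r-1})$.
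- $\mathcal Y$ consists of Lipschitz functions $v$ on $[0,L]$ such that $v(0)=0$, $v'$ is Lipschitz on each component of $(0,L)\setminus E$, and $v''=\text{const}+O(x^r)$.

**Lemma B.5 (Fredholm property).** For large $k$ and a sufficiently small $r$, the map $\varphi\mapsto\bar T_{\delta_0+[\varphi]}$ is a bounded polynomial from $\mathcal X$ to $\mathcal Y$. For $t\in\mathcal I$, its derivative $M_t$ at $p_t$ is Fredholm of index zero.

*Proof.* For an even distribution $\mu$, let $F(x,y,u)$ be $n$ times the expected centroid when the first sample is $y$, its logit is replaced by $u$, and the others have law $\mu$. Set

$$\beta(x)=-2F_u(x,x,0),\qquad h(x)=4F_{xu}(x,x,0).$$

The function $\beta$ is odd and locally Lipschitz. For the response kernel $F(x,y,-|x-y|)$, the first $x$-derivative jumps by $\beta$ as $x$ passes $y$. The second $x$-derivative jumps by $h$ as $y$ passes $x$.

**Step 1. Determine the signs.** We claim that at $\mu=p_t$,

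$$\beta(x)\le-cxe^{-\nu x}\ \text{ on }(0,L],\qquad h_*:=h(0+)<0.\tag{11}$$

At $\delta_0$ we have $F=ny\,g(u+x)$ for $x>0$. Thus $\beta=-2nxg'(x)$ satisfies the first bound by (1), and $h_*=0$.

When $y_1=x$, we have $|\partial_{u_1}T_n|\le Cd(1-\alpha_1)^\nu\le Cd\,e^{-\nu x}\sum_{l>1}e^{\nu y_l}$. Together with oddness near $0$, this shows that adding $s[R]$ changes $\beta$ by $O(s)\,xe^{-\nu x}$.

At $y=0$, the first-order change in $F$ is

$$sn(n-1)e^{-\nu R}R\,\big[\gamma_2(u,x-R,-x,\dots,-x)-\gamma_2(u,-x-R,-x,\dots,-x)\big].$$

Symmetry and invariance under common shifts give $\partial_1\partial_2\gamma_2(0,-R,0,\dots,0)=-g''(-R)/(n-1)$. Hence at $p$,

$$h_*=-8nRs\,e^{-\nu R}g''(-R)+O(s^2).$$

Near $u=-\infty$, $g$ is positive and is a convergent power series in $e^u$ without constant term. So $g''(-R)>0$ for large $R$, and (11) holds at $p$ for small $s$.

Passing to $p_t$ changes $\beta$ by $O(mLe^{-\nu x})$ for $x\ge L_1/2$, and by $O(Le^{-\nu L_1}\min(x,1))$ for smaller $x$. Both are $o(1)\,xe^{-\nu x}$. The change in $h_*$ is exponentially small. This proves (11).

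Now fix $k$, and choose $r<1$ below the minimum over $t\in\mathcal I$ of $r_*=h_*/\beta'(0+)>0$.

**Step 2. Check boundedness.** If $\mu=\delta_0+[\varphi]$ has density $f$, then off $E$,

$$\bar T_\mu''(x)=\beta(x)f(x)+(\partial_x^2T_n)(x;\mu,\dots,\mu),$$

where $\partial_x^2$ is the piecewise derivative. The first term is $O(x^r)$. The second is a constant plus $O(x^r)$, because third derivatives are bounded and $|\mu|((0,x])=O(x^r)$. These bounds apply to each multilinear term, so the polynomial is bounded.

**Step 3. Invert the principal part.** For a perturbation without atoms, put $f(y)=e^{-\nu y}\varphi(y)$ and $\Delta(x)=\int_x^Lf$. Then

$$(M_t\varphi)''=\beta f+h_*\Delta+\int_0^L\tilde k(\cdot,y)f(y)\,dy.$$

The kernel $\tilde k$ is piecewise smooth with bounded derivatives. It jumps only at $x\in E$ and on the diagonal, where the jump is $h(x)-h_*=O(x)$. Its integral is therefore piecewise Lipschitz, with norm $O(\|\varphi\|_{\mathcal X})$. Since $r<1$, this term is a compact operator.

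The equation $\beta f+h_*\Delta=w$ has the unique solution

$$\Delta(x)=\int_x^L\frac{w(y)}{\beta(y)}\exp\Big(-\int_x^y\frac{h_*}\beta\Big)dy,$$

and the exponential is comparable to $(x/y)^{r_*}$. If $w=O(x^r)$, this gives $f=O(x^{r-1})$. If $w=1$, it gives $f=\beta^{-1}\exp(-\int_x^Lh_*/\beta)=O(x^{r_*-1})$. So the principal part is an isomorphism.

Finally, $\mathcal X$ has three atom weights and $\mathcal Y$ has three integration constants for $v'$. The index is zero. ∎

### B.6 Proof of Theorem 3.1 (No Batch Size Is Enough)

**Step 1. Pass from the adjoint to the linearization.** By Fubini, $\langle\eta,M_t\varphi\rangle=\int A_{p_t}\eta\,d\varphi$. Let $M$ be the corresponding derivative at $p$, and put

$$\ell(\varphi)=\int\omega_p\,d\varphi,\qquad v_t=\frac m{\rho_p}M(\delta_{L_1}+\delta_{L_2}),\qquad\tilde M_t\varphi=M_t\varphi-\ell(\varphi)v_t.$$

Then $\langle\eta,v_t\rangle=\Lambda_t(\eta)$ and $\langle\eta,\tilde M_t\varphi\rangle=\int\tilde A_t\eta\,d\varphi$. Since $\tilde A_t$ maps onto $W_L$, which separates measures on $(0,L]$, the operator $\tilde M_t$ is injective. By Lemma B.5 it is invertible. Pairing with $\tilde A_t^{-1}\omega_p$ gives

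$$1+\ell(\tilde M_t^{-1}v_t)=\mathcal D(t).\tag{12}$$

**Step 2. Solve the nonlinear equation.** Let $\varphi_*(dy)=y^{r-1}dy$ on $(0,L]$, and consider

$$P=p_t+\varepsilon[\varphi_*],\qquad Q=P+\varepsilon^2[\varphi].$$

By Lemma B.5,

$$\varepsilon^{-2}(\bar T_Q-\bar T_P)=M_t\varphi+\varepsilon\,\mathcal G(t,\varepsilon,\varphi)$$

for a bounded polynomial $\mathcal G$. For small $\varepsilon$, the contraction principle solves

$$\tilde M_t\varphi+v_t+\varepsilon\,\mathcal G(t,\varepsilon,\varphi)=0.$$

The solution $\varphi_{t,\varepsilon}$ is continuous in $t$ and tends to $-\tilde M_t^{-1}v_t$ uniformly on $\mathcal I$. For this solution,

$$\bar T_Q-\bar T_P=\varepsilon^2\big(\ell(\varphi_{t,\varepsilon})-1\big)v_t\qquad\text{on }[0,L].$$

By (12), $1-\ell(\varphi_{t,\varepsilon})$ converges uniformly to $\mathcal D(t)$, which changes sign. Hence for every small $\varepsilon>0$, some $t\in\mathcal I$ has $\ell(\varphi_{t,\varepsilon})=1$. At this $t$ the centroids agree on $[0,L]$. Also $\varphi_{t,\varepsilon}\ne0$, so $P\ne Q$.

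**Step 3. Conclude.** For small $\varepsilon$, the density of $\varepsilon\varphi_*$ is at least twice the absolute density of $\varepsilon^2\varphi_{t,\varepsilon}$, and all atom weights remain positive. Thus $P$ and $Q$ are probability measures with support $[-L,L]$. Their expected centroids are odd and constant on $[L,\infty)$, so they agree on all of $\mathbb R$. ∎

## C Proofs for Section 4 (Restoring Identifiability)

### C.1 Proof of Lemma 4.2 (No Coefficient Vanishes)

For the standard estimator, the derivatives of $g$ are given by Eulerian polynomials [10]. We argue directly to cover ABC too. Since $g(0)=1/n$, assume $j\ge1$.

Put $m=n-1\ge2$, $w=me^{-u}$, and $b=w/(1+w)$. The operator $-d/du=w\,d/dw$ preserves the ring $\mathcal R=\mathbb Z[w,(1+w)^{-1}]$ and each ideal $w^i\mathcal R$. At $u=0$, elements of $\mathcal R$ take values in $\mathbb Z[1/n]$. Since $m$ and $n$ are coprime, congruences modulo powers of $m$ make sense.

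**Standard estimator.** Here $1-g=b\in w+w^2\mathcal R$. So $g^{(j)}(0)\equiv\pm m\not\equiv0\pmod{m^2}$.

**ABC.** Here

$$m(1-g)=(2m+1)b^2-(m+1)b^3\in(2m+1)w^2-(5m+3)w^3+w^4\mathcal R.$$

If $g^{(j)}(0)=0$, differentiating $j$ times and dividing by $m^2$ gives

$$(2m+1)2^j\equiv3^{j+1}m\pmod{m^2}.$$

Thus $m$ divides $2^j$, and comparing powers of $2$ gives $m=2^j$. The congruence then says that $2^j$ divides $3^{j+1}-1$. The $2$-adic valuation of this number is $1$ for even $j$ and $2+v_2(j+1)$ for odd $j$. Only $j=1$ and $j=3$ remain. By (1), $g'(0)>0$. For $j=3$ we have $n=9$, and (1) gives $g'''(0)=512/6561\neq0$. ∎

## D Limitations and Future Work

Theorem 3.1 is an existence result. Its two distributions are close to each other, their support is long relative to $\tau$, and we do not show that training is attracted to them. Identifiability remains open for full-dimensional supports with the Laplace kernel in $D\ge2$, and for general bounded distributions with the Gaussian kernel and $n\ge3$. Parts (ii) and (iii) of Theorem 4.3 use queries away from the supports. All results concern separately normalized centroids with equal sample counts at one temperature. They do not cover the additional normalization across queries used in [6].
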